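\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{example}[definition]{Example}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{claim}[definition]{Claim}

\newcommand{\qr}{\mathcal{Q}}
\newcommand{\hg}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dom}{\mathbf{dom}}
\newcommand{\adom}{\mathit{adom}}
\newcommand{\facts}{\mathit{facts}}
\newcommand{\pos}{\mathit{pos}}
\newcommand{\negs}{\mathit{neg}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\paw}{p^{\mathrm{aw}}}
\newcommand{\ppc}{p^{\mathrm{pc}}}
\newcommand{\CQn}{\ensuremath{\text{CQ}^{\lnot}}}
\newcommand{\UCQn}{\ensuremath{\text{UCQ}^{\lnot}}}
\newcommand{\UCQni}{\ensuremath{\text{UCQ}^{\lnot,\neq}}}
\newcommand{\rel}[1]{\mathtt{#1}}
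\newcommand{\tup}[1]{\mathbf{#1}}
\newcommand{\IfDir}{\smallskip\noindent\emph{(If)} }
\newcommand{\OnlyIfDir}{\smallskip\noindent\emph{(Only if)} }

\title{Optimal Load of One-Round Distribution Policies for Generic
Queries and for Conjunctive Queries with Negation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distribution policy sends each input fact to some servers,
independently of the other facts, and the query result is the union of
what the servers then compute. We ask how many servers are needed if
each is to receive only an $\eps$-fraction of any input without
frequent values. For servers that may use their knowledge of the
policy, we answer this question for every generic query. The number is
$\Theta(\eps^{-\tau})$ if the fractional certificate number $\tau$ of
the query is finite, and it is superpolynomial in $1/\eps$ otherwise.
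For unions of conjunctive queries with negation, $\tau$ is computable.
Parallel-correctness requires the servers to evaluate the query itself.
We show that it is then undecidable whether the optimal exponent is
still $\tau$, already for full conjunctive queries with negation over
schemas of unbounded arity. Finally, the generic queries whose
parallel-correct policies can spread arbitrarily skewed inputs are
exactly the unions of conjunctive queries with negation and
inequalities.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In the massively parallel communication model~\cite{KS11}, the cost of
a one-round algorithm is its \emph{load}, the largest amount of data
that a server receives. For full conjunctive queries without self-joins
on skew-free data, this cost is known. The Hypercube
algorithm~\cite{AU10} gives each of $p$ servers a fraction of about
$p^{-1/\tau^*}$ of the input, where $\tau^*$ is the fractional vertex
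cover number of the query, and this is optimal~\cite{BKS13}. A linear
program thus tells an optimiser how to distribute the data.

Ameloot et al.~\cite{AGKNS15} replaced Hypercube by an arbitrary
\emph{distribution policy}, which routes every fact on its own. They
called a query \emph{parallel-correct} under a policy if evaluating it
on each server and taking the union always gives the right result.
Geck, Ketsman, Neven and Schwentick~\cite{GKNS16} determined the
complexity of testing this property in the presence of union and
negation. They also proposed to study servers that use their knowledge
of the policy. Such a server can tell whether a missing fact is absent
from the database or was merely sent elsewhere.

These works test a given policy. In this paper we ask how good the
\emph{best} policy is, and whether the linear program has a counterpart
for queries beyond joins. The answer depends on what the servers are
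allowed to do.

We first consider policy-aware servers. Here one formula covers
\emph{every} generic query, in whatever language it is written. To
certify an answer, put weights on the data values, in such a way that
the answer is forced by the presence or absence of the facts of weight
at least one. Let $\tau(\qr)$ be the least total weight that suffices
for every answer on every instance. We prove that, on data without
frequent values, relative load $\eps$ needs exactly
$\Theta(\eps^{-\tau(\qr)})$ servers if $\tau(\qr)$ is finite, and
superpolynomially many otherwise (Theorem~\ref{thm:aware}). A finite
$\tau(\qr)$ is always rational, and a finite union of Hypercube-style
policies is then optimal up to a constant factor. For unions of
conjunctive queries with negation and inequalities (\UCQni),
$\tau(\qr)$ can be computed.

We then turn to parallel-correct policies and their optimal exponent
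$\sigma(\qr)$. For monotone queries it equals $\tau(\qr)$. With
negation, a query with three atoms and $k$ variables can have
$\tau(\qr)=1$ and $\sigma(\qr)=k$. Our second main result is that no
effectively constructible linear program describes $\sigma$: for a
single full conjunctive query with negation, with the schema as part of
the input, it is \emph{undecidable} whether $\sigma(\qr)=\tau(\qr)$
(Theorem~\ref{thm:undec}). Soundness forces the facts of each server to
be closed under Horn rules, and we use these rules to make every
near-optimal policy encode an approximate representation of a given
matroid by random variables. A recent theorem of
Yashfe~\cite{Yashfe25} then applies.

Finally, we drop the assumption on frequent values and obtain a
semantic characterisation of the class studied in~\cite{GKNS16}. Every
\UCQni{} has parallel-correct policies with polynomially small load on
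all large instances. For every generic query that is not equivalent to
a \UCQni{}, there are arbitrarily large instances that each
parallel-correct policy sends to one server in their entirety
(Theorem~\ref{thm:skew}).

\bigskip\noindent
{\bf Outline.} Section~\ref{sec:relwork} reviews related work and
Section~\ref{sec:defs} fixes the model. Section~\ref{sec:aware} treats
policy-aware servers, Section~\ref{sec:pc} parallel-correct policies,
and Section~\ref{sec:skew} arbitrary skew. Open questions follow in
Section~\ref{sec:discussion}. The appendix proves the reduction of
Section~\ref{sec:pc} correct.

\section{Related work}
\label{sec:relwork}

The closest result to Theorem~\ref{thm:aware} is the $\tau^*$ bound of
Beame, Koutris and Suciu~\cite{BKS13}, later extended to unequal
relation sizes and to skewed data with known heavy
hitters~\cite{BKS14,KBS16}. Their lower bounds allow arbitrary
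messages, whereas ours concern distribution policies. On the other
hand, they are about full conjunctive queries, and even projections are
mentioned as open in~\cite{KBS16}. Recent progress on several
rounds~\cite{FFK26} also concerns joins. Afrati et al.~\cite{ADSU13}
prove lower bounds for instance-independent routing when each output
depends on a fixed set of inputs. From~\cite{BKS13,ADSU13} we take the
strategy of bounding the number of answers that one server can produce.
For a general query, an answer has no fixed witness and may depend on
the absence of unboundedly many facts. The new step is to extract a
certificate from the policy itself. The notion of a certificate is
adapted from Boolean decision trees~\cite{BW02}.

After~\cite{AGKNS15,GKNS16}, parallel-correctness was studied further
in~\cite{Geck19}, under distribution constraints~\cite{GNS20}, and
under bag semantics~\cite{KNV25}. That line of work deals with testing
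and transferring correctness. Policy-aware nodes originate in the study
of coordination-free computation~\cite{ZGL12,AKNZ14}, where they
capture a weak form of monotonicity. Theorem~\ref{thm:skew} is a
characterisation in a similar spirit, with load in the place of
coordination.

Entropy was connected to the size of joins under functional
dependencies in~\cite{GLVV12,GT17}, and Lemma~\ref{lem:words} below is
a version of that known connection. Encoding matroids in communication
problems is familiar from network coding~\cite{DFZ07}. The undecidable
problem that we reduce from is due to Yashfe~\cite{Yashfe25}, who
builds on work with K\"uhne~\cite{KY22}. In our setting the data obeys
no constraints. The dependencies arise in the policy, as a consequence
of soundness.

\section{Definitions}
\label{sec:defs}

\subsection{Queries and instances}

We mostly use the terminology of~\cite{GKNS16}. Data values come from
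an infinite set $\dom$. An input schema is finite, its relations have
arity at least one, and $r$ denotes their maximal arity. For
$U\subseteq\dom$, $\facts(U)$ is the set of facts over the schema with
values in $U$. An \emph{instance} $I$ is a finite set of facts, and
$I_{|U}=I\cap\facts(U)$. We write $\adom(\cdot)$ for the set of values
in a fact or instance, and $\deg(I)$ for the largest number of facts of
$I$ that contain a common value. Let $[n]=\{1,\dots,n\}$.

A \emph{query} $\qr$ maps instances to instances of one output relation
and is \emph{generic}, that is, it commutes with permutations of
$\dom$. It need not be computable. Genericity implies
$\adom(\qr(I))\subseteq\adom(I)$.

A \CQn{} has a head atom, a set $\pos$ of positive atoms and a set
$\negs$ of negated atoms. It has no constants, and every variable
occurs in a positive atom. It is \emph{full} if every variable occurs
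in the head. A \emph{valuation} is a map $V$ from the variables to
$\dom$ with $V(\pos)\cap V(\negs)=\emptyset$. It derives the image of
the head on $I$ if $V(\pos)\subseteq I$ and $V(\negs)\cap I=\emptyset$.
A \UCQn{} is a finite union of such queries. In a \UCQni{}, the
disjuncts may also contain inequalities between variables. We allow
empty bodies and empty unions, so that constant queries are included.
Every \UCQni{} satisfies
\begin{equation}\label{eq:restrict}
  \qr(I_{|U})\subseteq\qr(I)\qquad\text{for all $I$ and $U$,}
\end{equation}
because a valuation into $U$ only inspects facts over $U$
(see~\cite{ACY95,GKNS16}).

A \emph{hypergraph} $\hg$ is a family of nonempty subsets, its edges,
of a finite set. A \emph{cover} puts nonnegative weights on the
vertices so that each edge gets weight at least $1$. A \emph{packing}
puts nonnegative weights on the edges so that each vertex gets weight
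at most $1$. The least total weight $\tau^*(\hg)$ of a cover equals the
greatest total weight of a packing. For a \CQn{}, $\tau^*(\qr)$ refers
to the variable sets of all its atoms, positive and negated.

\subsection{Policies and correctness}

A \emph{policy} with $p$ nodes over a finite universe $U$ is a sequence
$N_1,\dots,N_p$ of subsets of $\facts(U)$. We identify a node with the
set of facts for which it is responsible. On input $I$, node $N_\kappa$
receives $I\cap N_\kappa$.

\begin{definition}
A policy over $U$ is \emph{adequate} for $\qr$ if there are functions
$A_1,\dots,A_p$ such that
\[
  \qr(I)=\bigcup_{\kappa}A_\kappa(I\cap N_\kappa)
  \qquad\text{for all }I\subseteq\facts(U).
\]
It is \emph{parallel-correct} for $\qr$ if this holds with
$A_\kappa=\qr$ for all $\kappa$.
\end{definition}

The functions $A_\kappa$ are arbitrary and may depend on the policy.
Adequacy thus models policy-aware nodes.

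\subsection{Load}

A fixed policy performs badly on an instance chosen inside one of its
nodes. As in Hypercube, we therefore draw the policy at random,
independently of the instance.

\begin{definition}\label{def:load}
A query $\qr$ has \emph{relative load $\eps$ on $p$ nodes} if there is
a constant $c$ such that, for every finite $U$, some probability
distribution on adequate policies with $p$ nodes over $U$ satisfies
\[
  \Ex\max_\kappa|I\cap N_\kappa|\le\eps|I|+c\cdot\deg(I)
  \qquad\text{for all }I\subseteq\facts(U).
\]
The least such $p$ is $\paw_\qr(\eps)$, which is $\infty$ if there is
none. We define $\ppc_\qr(\eps)$ in the same way with parallel-correct
policies, and put
\[
  \sigma(\qr)=\limsup_{\eps\to0}
  \frac{\log\ppc_\qr(\eps)}{\log(1/\eps)}.
\]
\end{definition}

Correctness is required on all instances. The load bound is meaningful
on instances without frequent values, where $\deg(I)$ is small compared
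with $|I|$. Our lower bounds allow $c$ to depend arbitrarily on $\qr$,
$p$ and $\eps$, and our upper bounds have $c=pr$. Constants in
asymptotic notation may depend on $\qr$.

Two lemmas translate between load and the density of nodes. Call a
random policy \emph{hashed} if the values in $U$ receive independent
random hash values, and the membership of a fact $g$ in $N_\kappa$
depends only on $\kappa$, $g$ and the hash values of $\adom(g)$.

\begin{lemma}\label{lem:hash}
If a hashed policy with $p$ nodes has $\Pr[g\in N_\kappa]\le\eps$ for
all $g$ and $\kappa$, then
$\Ex\max_\kappa|I\cap N_\kappa|\le2\eps|I|+pr\deg(I)$ for all $I$.
\end{lemma}

\begin{proof}
Facts without a common value are assigned independently, and each fact
of $I$ shares a value with at most $r\deg(I)$ facts of $I$. So
$|I\cap N_\kappa|$ has mean at most $\eps|I|$ and variance at most
$\eps|I|\,r\deg(I)$. The expected largest deviation from the mean is at
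most the square root of the sum of the $p$ variances, and
$\sqrt{\eps|I|\cdot pr\deg(I)}\le\eps|I|+pr\deg(I)$.
\end{proof}

For lower bounds we use universes $X\times[n]$, regarded as subsets of
$\dom$. The sets $\{x\}\times[n]$ are the \emph{parts}. An \emph{orbit}
is an orbit of facts under the permutations that preserve every part. A
policy is \emph{$\eta$-sparse} if each node contains at most an
$\eta$-fraction of each orbit.

\begin{lemma}\label{lem:sparse}
For every finite set $X$ there is a constant $K$, depending only on
$|X|$ and the schema, with the following property. If
$p=\paw_\qr(\eps)$ is finite, then for all large $n$ there is an
adequate $K\eps$-sparse policy with $p$ nodes over $X\times[n]$. The
same holds for $\ppc_\qr$ and parallel-correct policies.
\end{lemma}

\begin{proof}
The number $K_0$ of orbits is the same for all $n\ge r$. An orbit $O$
contains $\lfloor n/r\rfloor$ facts with pairwise disjoint sets of
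values. Apply a random part-preserving permutation to them. This gives
an instance $M$ with $\deg(M)=1$, each of whose facts is uniform in
$O$. For any fixed policy,
\[
  \max_\kappa\frac{|O\cap N_\kappa|}{|O|}
  \le\Ex_M\max_\kappa\frac{|M\cap N_\kappa|}{|M|}.
\]
Averaged over the random policy, the right-hand side is at most
$\eps+c/\lfloor n/r\rfloor\le2\eps$ for large $n$. So for some policy
the left-hand sides, summed over all orbits, are at most $2K_0\eps$.
\end{proof}

\section{Optimal load: policy-aware nodes}
\label{sec:aware}

Given nonnegative weights $w$ on some data values, we give all other
values weight $0$. The weight of a fact $g$ is
$\sum_{v\in\adom(g)}w(v)$.

\begin{definition}
Let $f\in\qr(I)$. A \emph{certificate} for $(I,f)$ is a function
$w:\adom(I)\to\mathbb{R}_{\ge0}$ such that $f\in\qr(J)$ for every
instance $J$ that agrees with $I$ on all facts of weight at least $1$.
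Let $\tau(I,f)$ be the infimum of the total weights of the
certificates, which is $\infty$ if there are none. The \emph{fractional
certificate number} $\tau(\qr)$ is the supremum of $\tau(I,f)$ over all
$I$ and $f\in\qr(I)$, and is $0$ if $\qr$ is always empty.
\end{definition}

Note that $J$ may use new values. Weight $1$ on a value $v$ fixes the
presence or absence of all facts that mention $v$.

\begin{example}\label{ex:tau}
The query that returns the \emph{sinks} of a graph, that is, the
vertices with an incoming and no outgoing edge, has $\tau=1$: put
weight $1$ on the sink. The same holds for the query that returns the
vertices of odd out-degree. Transitive closure has $\tau=\infty$,
because on a long path every edge needs weight at least $1$.
\hfill$\Box$
\end{example}

\begin{theorem}\label{thm:aware}
Let $\qr$ be any generic query.
\begin{enumerate}
\item If $\tau(\qr)$ is finite, then it is rational and
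$\paw_\qr(\eps)=\Theta(\eps^{-\tau(\qr)})$ as $\eps\to0$.
\item If $\tau(\qr)=\infty$, then $\paw_\qr(\eps)=\Omega(\eps^{-t})$
for every $t$.
\end{enumerate}
\end{theorem}

The theorem follows from Propositions~\ref{prop:upper}
and~\ref{prop:lower} below. Both use a discrete description of
$\tau(I,f)$. Let $D=\adom(I)$ and call $\adom(g)\cap D$ the
\emph{trace} of a fact $g$. A hypergraph $\hg$ on $D$ \emph{decides}
$(I,f)$ if $f\in\qr(J)$ for every $J$ that agrees with $I$ on all facts
with trace in $\hg$. Every cover of a deciding hypergraph is a
certificate. Conversely, a certificate $w$ is a cover of the deciding
hypergraph
\[
  \hg_w=\Big\{S\subseteq D \;\Big|\; |S|\le r,\ \sum_{v\in S}w(v)\ge1\Big\}.
\]
Hence
\begin{equation}\label{eq:tau}
  \tau(I,f)=\min\{\tau^*(\hg)\mid\hg\text{ decides }(I,f)\},
\end{equation}
and a finite $\tau(I,f)$ is attained by a certificate.

\subsection{Upper bound}

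\begin{proposition}\label{prop:upper}
If $\tau(\qr)$ is finite, then it is rational and
$\paw_\qr(\eps)=O(\eps^{-\tau(\qr)})$.
\end{proposition}

\begin{proof}
We first show that finitely many weight vectors suffice for all answers
on all instances. Let $w$ be an optimal certificate for $(I,f)$.
By~\eqref{eq:tau}, it is an optimal cover of $\hg_w$. Let $u$ be an
optimal packing. By complementary slackness, $\sum_{S\ni v}u_S=1$
whenever $w(v)>0$. So the support of $w$ has at most
$\sum_S|S|u_S\le r\tau(\qr)$ elements.

Let $\hg'$ be the hypergraph on this support formed by the edges of
$\hg_w$ that lie inside it. Each edge of $\hg_w$ contains an edge of
$\hg'$, so every optimal cover of $\hg'$ is an optimal certificate for
$(I,f)$. Only finitely many $\hg'$ occur up to isomorphism. Fix a
rational optimal cover $(w_1,\dots,w_t)$ for each of them. Then
$\tau(\qr)$ is the largest total weight in this finite list and is
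rational.

For each vector $(w_1,\dots,w_t)$ of the list, put
$q_i=\lceil\eps^{-w_i}\rceil$ and choose independent uniformly random
functions $h_i:U\to[q_i]$. Create a node for each
$(c_1,\dots,c_t)\in[q_1]\times\dots\times[q_t]$. These are at most
$2^t\eps^{-\tau(\qr)}$ nodes. Such a node contains a fact $g$ if
\[
  \sum_{i\,:\,c_i\in h_i(\adom(g))}w_i\ge1.
\]
The events $c_i\in h_i(\adom(g))$ are independent and have probability
at most $r\eps^{w_i}$. A union bound over the index sets of weight at
least $1$ shows that the node contains $g$ with probability at most
$(2r)^t\eps$. By Lemma~\ref{lem:hash}, the relative load is $O(\eps)$.

Let a node $N$ output those $f$ that belong to $\qr(J)$ for all
$J\subseteq\facts(U)$ with $J\cap N=I\cap N$. These are correct
answers. Conversely, each $f\in\qr(I)$ has a certificate that puts a
vector $(w_1,\dots,w_t)$ of the list on values $v_1,\dots,v_t$. The
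node $(h_1(v_1),\dots,h_t(v_t))$ contains all facts over $U$ of weight
at least $1$, and so it outputs $f$. The policy is therefore adequate.
Rescaling $\eps$ by a constant completes the proof.
\end{proof}

\subsection{Lower bound}

We use the following case of Finner's inequality~\cite{Finner92}. Let
$b$ be uniform in $[n]^D$ and let $u$ be a packing of a hypergraph
$\hg$ on $D$. If, for each $S\in\hg$, the event $B_S$ depends only on
the coordinates of $b$ in $S$, then
\begin{equation}\label{eq:finner}
  \Pr\Big[\bigcap_{S\in\hg}B_S\Big]\le\prod_{S\in\hg}\Pr[B_S]^{u_S}.
\end{equation}

\begin{proposition}\label{prop:lower}
Let $f\in\qr(I)$. If $\tau(I,f)$ is finite, then
$\paw_\qr(\eps)=\Omega(\eps^{-\tau(I,f)})$, with a constant that may
depend on $I$ and $f$. Otherwise $\paw_\qr(\eps)=\infty$ for all small
$\eps$.
\end{proposition}

\begin{proof}
We place $I$ at random in a large universe and read off a deciding
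hypergraph from the node that outputs the answer.

Let $D=\adom(I)$. For each hypergraph $\hg$ on $D$ that does not decide
$(I,f)$, fix an instance $J_\hg$ with $f\notin\qr(J_\hg)$ that agrees
with $I$ on all facts with trace in $\hg$. Let $X$ be a nonempty finite
set that contains $D$ and the values of all $J_\hg$, and let
$F=|\facts(X)|$. Suppose that $p=\paw_\qr(\eps)$ is finite. By
Lemma~\ref{lem:sparse}, there is an adequate $K\eps$-sparse policy with
$p$ nodes over some $X\times[n]$. Fix its local functions. We may
assume that $\theta=F^2K\eps$ is less than $1$.

For $a\in[n]^X$, let $\mu_a$ be the renaming $v\mapsto(v,a_v)$. Choose
$a$ uniformly and let $b$ be its restriction to $D$. The instance
$\mu_a(I)$ and the fact $\mu_a(f)$ depend only on $b$, so we write
$\mu_b(I)$ and $\mu_b(f)$.

Fix a node $N$. Call $S\subseteq D$ \emph{heavy at $b$} if some
$g\in\facts(X)$ with trace $S$ has
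\[
  \Pr[\mu_a(g)\in N\mid b]\ge1/F.
\]
This depends only on the coordinates of $b$ in $S$. The fact $\mu_a(g)$
is uniform in an orbit, so $\Pr[\mu_a(g)\in N]\le K\eps$. By Markov's
inequality and a union bound over $g$, each $S$ is heavy with
probability at most $\theta$. In particular, the empty set is never
heavy, since its heaviness does not depend on $b$. The heavy sets thus
form a hypergraph $\hg(N,b)$.

\begin{claim}
If $N$ outputs $\mu_b(f)$ on input $\mu_b(I)$, then $\hg(N,b)$ decides
$(I,f)$.
\end{claim}

Suppose that $\hg=\hg(N,b)$ does not. The instances $I$ and $J_\hg$
differ in at most $F$ facts $g$, and none of them has a heavy trace.
Given $b$, each of them has $\mu_a(g)\in N$ with probability less than
$1/F$. So some extension $a$ of $b$ maps all of them outside $N$. Then
$N$ receives the same facts from $\mu_a(J_\hg)$ as from $\mu_a(I)$. It
therefore outputs $\mu_a(f)$ on $\mu_a(J_\hg)$. By genericity this is a
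wrong answer, which proves the claim.

For every $b$, some node outputs $\mu_b(f)$ on $\mu_b(I)$. So a
deciding hypergraph exists and $\tau(I,f)$ is finite. For a fixed node
$N$ and a fixed deciding $\hg$, \eqref{eq:finner} and~\eqref{eq:tau}
give
\[
  \Pr[\hg(N,b)=\hg]\le\theta^{\tau^*(\hg)}\le\theta^{\tau(I,f)}.
\]
Summing over $N$ and $\hg$ yields
$1\le p\cdot2^{2^{|D|}}\cdot(F^2K\eps)^{\tau(I,f)}$.
\end{proof}

\subsection{Computing the exponent}

\begin{proposition}\label{prop:compute}\mbox{}
\begin{enumerate}
\item For a given \UCQni{} $\qr$, the number $\tau(\qr)$ is computable.
It is at most the maximal number $k$ of variables in a disjunct.
\item Let $\qr$ be a satisfiable \CQn{} that is full, or has no
repeated relation name, or is a minimal conjunctive query without
negation. Then $\tau(\qr)=\tau^*(\qr)$.
\item Deciding $\tau(\qr)\le t$, for a given \UCQn{} $\qr$ over a given
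schema and an integer $t$, is \textsc{coNEXPTIME}-hard.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Let a valuation with image $D$ derive $f$ on $I$. Then
$f\in\qr(I_{|D})$. If $J$ agrees with $I$ on some set of facts, then
$J_{|D}$ agrees with $I_{|D}$ on that set. So, by~\eqref{eq:restrict},
a certificate for $(I_{|D},f)$ is one for $(I,f)$. Hence $\tau(\qr)$ is
attained on instances with at most $k$ values. Again
by~\eqref{eq:restrict}, to test whether a hypergraph decides $(I,f)$ it
suffices to inspect the instances $J\subseteq\facts(\adom(I))$. So
\eqref{eq:tau} can be evaluated, and weight $1$ on all of $\adom(I)$ is
always a certificate.

(2) Let $V$ derive $f$ on $I$. Take an optimal cover of the query and
give each value the total weight of its preimages under $V$. All facts
in $V(\pos\cup\negs)$ get weight at least $1$, so this is a
certificate. Conversely, let $V$ be injective and let it derive $f$ on
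$I=V(\pos)$. Under each of the three assumptions, deleting a fact of
$V(\pos)$ or adding a fact of $V(\negs)$ destroys the answer $f$. Every
certificate must therefore give each of these facts weight at least
$1$.

(3) Containment of Boolean queries $\qr_1,\qr_2$ in \CQn{} is
\textsc{coNEXPTIME}-hard~\cite{GKNS16}. Let $t$ be the number of
variables of $\qr_2$. Add atoms $R_0(z_0),\dots,R_t(z_t)$ with new
relation names and variables to $\qr_1$, and let $\qr$ be the union of
the result with $\qr_2$. If $\qr_1\subseteq\qr_2$, then $\qr$ is
equivalent to $\qr_2$ and $\tau(\qr)\le t$. Otherwise, add facts
$R_0(v_0),\dots,R_t(v_t)$ with distinct values to a counter-example.
Each of them is needed for the answer, so $\tau(\qr)\ge t+1$.
\end{proof}

\section{Optimal load: parallel-correct policies}
\label{sec:pc}

Parallel-correct policies are adequate, so Theorem~\ref{thm:aware}
gives $\tau(\qr)\le\sigma(\qr)$ for every query. In this section we
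study when equality holds.

\subsection{Basic bounds}

The following policy extends the partitioning scheme of Suri and
Vassilvitskii~\cite{SV11} for triangles. The \emph{$(q,k)$-block
policy} chooses a random function $h:U\to[q]$ and has one node for each
$\tup c\in[q]^k$. This node contains the facts all of whose values are
hashed to entries of $\tup c$. The policy is parallel-correct for every
\UCQni{} with at most $k$ variables per disjunct. Indeed, no node
derives a wrong answer by~\eqref{eq:restrict}, and the facts of each
valuation lie in a common node.

\begin{proposition}\label{prop:basic}\mbox{}
\begin{enumerate}
\item If $\qr$ is monotone, or is a \CQn{} without repeated relation
names, then $\sigma(\qr)=\tau(\qr)$.
\item If $\qr$ is a \UCQni{} with at most $k$ variables per disjunct,
then $\sigma(\qr)\le k$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) In an adequate policy, a node $N$ that outputs $f$ on input $I$
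also does so on input $I\cap N$. Hence $f\in\qr(I\cap N)$. For monotone
$\qr$ we also have $\qr(I\cap N)\subseteq\qr(I)$, so the policy is
parallel-correct.

For a \CQn{} without repeated relation names, use Hypercube on all
atoms. That is, take an optimal cover $w$ and independent random
functions $h_x:U\to[\lceil\eps^{-w(x)}\rceil]$. The node $(c_x)_x$
contains the image of an atom under an assignment $V$ if
$h_x(V(x))=c_x$ for all variables $x$ of that atom. The facts of each
valuation lie in a common node. If a node contains $V(\pos)$, then
$h_x(V(x))=c_x$ for all $x$, so it also contains $V(\negs)$. The policy
is thus parallel-correct. Lemma~\ref{lem:hash} and
Proposition~\ref{prop:compute}(2) give
$\sigma(\qr)\le\tau^*(\qr)=\tau(\qr)$.

(2) A node of the $(q,k)$-block policy contains a given fact with
probability at most $k/q$. Apply Lemma~\ref{lem:hash}.
\end{proof}

For full queries, parallel-correctness is a covering condition together
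with a closure condition.

\begin{lemma}\label{lem:full}
A policy over $U$ is parallel-correct for a full \CQn{} if and only if
the following hold for every valuation $V$ over $U$.
\begin{itemize}
\item[(F1)] Some node contains $V(\pos)$.
\item[(F2)] Every node that contains $V(\pos)$ contains $V(\negs)$.
\end{itemize}
\end{lemma}

\begin{proof}
\IfDir A valuation that derives an answer globally does so on the node
given by (F1). A valuation that derives an answer on a node does so
globally by (F2).

\OnlyIfDir By fullness, no other valuation derives the same fact as
$V$. If (F1) fails, this answer is missed on the instance $V(\pos)$. If
a node contains $V(\pos)$ but not $g\in V(\negs)$, it derives a wrong
answer on $V(\pos)\cup\{g\}$.
\end{proof}

\begin{example}
For $k\ge2$, consider
\[
  H(x_1,\dots,x_k)\gets R(x_1,\dots,x_k),\
  \lnot R(x_2,\dots,x_k,x_1),\ \lnot S(x_1).
\]
Every atom contains $x_1$, so $\tau=1$. By (F2), a node that contains
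$R(v_1,\dots,v_k)$ for distinct $v_i$ contains all rotations of this
fact, and hence all $S(v_i)$. In an $\eta$-sparse policy over
$[k]\times[n]$, a node can thus contain at most an $\eta^k$-fraction of
the facts $R(v_1,\dots,v_k)$ with $v_i$ in part $i$. By (F1),
Lemma~\ref{lem:sparse} and Proposition~\ref{prop:basic}(2), we get
$\sigma=k$.

For first-order queries the gap can be infinite. The sink query of
Example~\ref{ex:tau} has $\tau=1$. Take a parallel-correct policy and
values $u\ne v$. Some node contains $E(u,v)$. It must contain every
$E(v,z)$, or it would wrongly report $v$ as a sink of
$\{E(u,v),E(v,z)\}$. Repeating the argument for each $z\ne v$ shows
that it contains all facts. Hence $\sigma=\infty$. \hfill$\Box$
\end{example}

\subsection{Undecidability}

\begin{theorem}\label{thm:undec}
It is undecidable whether a given full \CQn{} $\qr$, over a given
schema of arbitrary arity, satisfies $\sigma(\qr)=\tau(\qr)$. This
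holds even for queries for which $\tau(\qr)$ is an integer.
\end{theorem}

In particular, no algorithm can turn each such query into a rational
linear program with optimum $\sigma(\qr)$.

Let $M$ be a matroid on $[k]$ with rank function $\rk$. It is
\emph{almost entropic} if for every $\gamma>0$ there are jointly
distributed random variables $Y_1,\dots,Y_k$ with finite ranges such
that $|H(Y_S)-\rk(S)|\le\gamma$ for all $S\subseteq[k]$. Here $H$ is
Shannon entropy, $Y_S=(Y_i)_{i\in S}$, and logarithms are to base $2$.
The closure of the set of entropy functions is a convex
cone~\cite{ZY97}. So it is equivalent to ask that $\rk$ be a limit of
positive multiples of entropy functions.

\begin{theorem}[Yashfe~\cite{Yashfe25}]\label{thm:yashfe}
It is undecidable whether a given finite matroid is almost entropic.
\end{theorem}

Theorem~\ref{thm:undec} follows from Theorem~\ref{thm:yashfe} and the
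next proposition.

\begin{proposition}\label{prop:reduction}
From a matroid $M$ one can compute a full \CQn{} $\qr_M$ such that
$\tau(\qr_M)$ is an integer, and $\sigma(\qr_M)=\tau(\qr_M)$ if and
only if $M$ is almost entropic.
\end{proposition}

\begin{proof}
Let $M$ have ground set $[k]$ and rank $\rho$, and put $d=k-\rho+1$.
Let $\pi_i$ be the fraction of the bases that contain $i$, so that
$\sum_i\pi_i=\rho$. We may assume that $k\ge1$ and
\begin{equation}\label{eq:pi}
  1/d<\pi_i<1\qquad\text{for all }i.
\end{equation}
To achieve this, delete all loops and coloops, which gives $0<\pi_i<1$.
Then repeatedly add, as a direct summand, a matroid consisting of two
parallel elements. Each step increases $d$ by one, keeps the old
$\pi_i$, and gives the new elements $\pi_i=1/2$. All summands that we
delete or add are entropic, and almost entropic matroids are closed
under restriction and direct sum. So these steps do not affect whether
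$M$ is almost entropic.

The body of $\qr_M$ is the conjunction of the following
\emph{components}, which use pairwise disjoint sets of variables. The
relations $\rel{Word}$ and $\rel{Tuple}$ are written with $k$
arguments, and $\rel{Same}$ and $\rel{Out}$ with $d$ arguments.
\begin{itemize}
\item[(K0)] $\rel{Mark}(),\ \rel{Word}(\tup x),\ \rel{Tuple}(\tup x)$.
\item[(K1)] For each $i\in[k]$:\quad
$\rel{Word}(\tup y),\ \lnot\rel{Eq}_i(y_i,y_i)$.
\item[(K2)] For each $i\in[k]$:\quad
$\rel{Eq}_i(y,z),\ \rel{Eq}_i(y,z'),\ \lnot\rel{Eq}_i(z,z')$.
\item[(K3)] For each circuit $C$ of $M$ and each $i\in C$:
\[
  \rel{Word}(\tup y),\ \rel{Word}(\tup z),\
  \big(\rel{Eq}_j(y_j,z_j)\big)_{j\in C\setminus\{i\}},\
  \lnot\rel{Eq}_i(y_i,z_i).
\]
\item[(K4)] For each $i\in[k]$:
\[
  \big(\rel{Eq}_i(y_s,y_t),\ \lnot\rel{Eq}_i(y_t,y_s)\big)_{1\le s<t\le d},\
  \lnot\rel{Same}(y_1,\dots,y_d).
\]
\item[(K5)] $\rel{Mark}(),\ \rel{Same}(\tup y),\ \lnot\rel{Out}(\tup y)$.
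\end{itemize}
Let $m$ be the number of components and $L$ the total number of
variables displayed so far. Each component also gets its own
\emph{label}, a tuple of $L$ new variables. The label is inserted in
front of the arguments of all its $\rel{Mark}$-, $\rel{Word}$-,
$\rel{Eq}_i$- and $\rel{Same}$-atoms. The relations $\rel{Tuple}$ and
$\rel{Out}$ carry no label. For each label variable $\ell$, we add the
atom $\rel{Lab}(\ell)$ to its component. The head lists all variables.

The query is full and satisfiable. The $mL$ atoms $\rel{Lab}(\ell)$,
the $\rel{Tuple}$-atom and the $\rel{Out}$-atom have pairwise disjoint
sets of variables. One variable from each of them suffices to meet all
atoms. By Proposition~\ref{prop:compute}(2),
\[
  \tau(\qr_M)=mL+2.
\]

The idea is that, by (F2), components (K1)--(K5) act as Horn rules on
the facts of a node. Rules (K1) and (K2) make each $\rel{Eq}_i$ an
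equivalence relation. Rule (K3) imposes the dependencies of $M$ on the
equivalence classes. Rules (K4) and (K5) charge the node for large
classes. A node can contain many $\rel{Word}$-facts at small load only
if the classes approximately represent $M$. The labels allow a policy
to serve the components without their facts interfering. The appendix
proves both directions.
\end{proof}

\section{Arbitrary skew}
\label{sec:skew}

We now ask for small load on all large instances, including those with
frequent values. This requirement singles out the class \UCQni.

\begin{theorem}\label{thm:skew}
Let $\qr$ be a generic query.
\begin{enumerate}
\item Suppose that $\qr$ is equivalent to a \UCQni{} with at most $k$
variables per disjunct. Then for all $q$ and $U$ there is a random
parallel-correct policy with $q^k$ nodes such that
\[
  \Ex\max_\kappa|I\cap N_\kappa|\le2k|I|/q+O(q^{2r})
  \qquad\text{for all }I\subseteq\facts(U).
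\]
\item Suppose that $\qr$ is not equivalent to a \UCQni. Then for every
$s$ there are a finite $U$ and an instance $G\subseteq\facts(U)$ with
$|G|>s$ such that every parallel-correct policy over $U$ has a node
that contains $G$.
\end{enumerate}
\end{theorem}

Statement (1) is the analogue of the resilience of Hypercube to
skew~\cite{BKS14}. The point of the theorem is statement (2).

\begin{proof}
(1) Use the $(q,k)$-block policy. Greedily split $I$ into batches of
$q^2$ facts, and designate a value in each fact so that the designated
values within a batch are distinct. The process stops only when all
unused facts are over fewer than $q^2$ values. So $O(q^{2r})$ facts lie
outside complete batches. In one batch, the number of designated values
with a given hash value has mean $q$ and variance at most $q$. The
largest of these $q$ numbers therefore has expectation at most $2q$.
Each node receives at most $k$ times this number of facts from the
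batch. Sum over the at most $|I|/q^2$ batches.

(2) Call $Z\subseteq\facts(\adom(I))$ a \emph{witness} for
$f\in\qr(I)$ if $f\in\qr(J)$ for every instance $J$ with
$J\cap Z=I\cap Z$. We first show that $\qr$ is equivalent to a \UCQni{}
if all answers on all instances have witnesses of size at most $s$.

Let $Z$ be such a witness and let $B=\adom(I\cap Z)$. As
$f\in\qr(I\cap Z)$, we have $\adom(f)\subseteq B$. The set $Z_{|B}$ is
also a witness. Indeed, if $J$ agrees with $I$ on $Z_{|B}$, rename the
values of $J$ outside $B$ injectively to values outside $\adom(Z)$. The
result agrees with $I$ on $Z$, so $f\in\qr(J)$ by genericity. Now read
the values in $B$ as variables. Form the query with head $f$, positive
atoms $I\cap Z$, negated atoms $Z_{|B}\setminus I$, and inequalities
between all distinct variables. Each variable occurs in a positive
atom. This query derives $f$ on $I$, and it is contained in $\qr$ by
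genericity. Up to renaming there are finitely many such queries, and
their union is $\qr$.

So, under the assumption of (2), some $f\in\qr(I)$ has no witness of
size at most $s$. Let $D=\adom(I)$. For each $Z\subseteq\facts(D)$ with
$|Z|\le s$, fix $J_Z$ with $J_Z\cap Z=I\cap Z$ and $f\notin\qr(J_Z)$.
Choose a finite $U\supseteq D$ with
$|U\setminus D|\ge rs+\max_Z|\adom(J_Z)|$.

Call $N\subseteq\facts(U)$ \emph{sound} if
$\qr(J\cap N)\subseteq\qr(J)$ for all $J\subseteq\facts(U)$. Sound sets
are closed under intersection, since
$\qr(J\cap N\cap N')\subseteq\qr(J\cap N)\subseteq\qr(J)$. The set
$\facts(U)$ is sound, so there is an inclusion-minimal sound set $G$
with $f\in\qr(I\cap G)$. In a parallel-correct policy all nodes are
sound, and on input $I\cap G$ some node $N$ has
$f\in\qr(I\cap G\cap N)$. By minimality, $G\subseteq N$.

It remains to show that $|G|>s$. Suppose not, and let $Z=G_{|D}$.
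Rename the values of $J_Z$ outside $D$ injectively into
$U\setminus(D\cup\adom(G))$, and call the result $J$. Then
$J\cap G=J_Z\cap Z=I\cap G$, so $f\in\qr(J\cap G)\subseteq\qr(J)$. By
genericity $f\in\qr(J_Z)$, a contradiction.
\end{proof}

\section{Discussion}
\label{sec:discussion}

On data without frequent values, the fractional certificate number
determines the optimal load of distribution policies for every generic
query for which it is finite, provided that the nodes may use their
knowledge of the policy. For monotone queries this knowledge makes no
difference. With negation, it can lower the exponent from the number of
variables to one, and it is undecidable whether it lowers the exponent
at all. This suggests adequacy as the better target for an optimiser.
For a \UCQni{}, a policy that is optimal up to a constant factor among
adequate ones can be constructed from the query, by the proofs of
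Propositions~\ref{prop:upper} and~\ref{prop:compute}.

Several questions remain. Theorem~\ref{thm:undec} concerns the exact
value of $\sigma$, and we do not know whether $\sigma$ can be
approximated to any desired precision. The reduction uses unbounded
arity. Since bounding the arity lowers the complexity of testing
parallel-correctness~\cite{GKNS16}, it is natural to ask whether it
makes $\sigma$ computable. Finally, all our lower bounds assume that
facts are routed individually. We leave open for which queries
$\tau$ remains the right exponent when a server may preprocess its
share of the input before sending it.

\appendix
\section*{Appendix}

\section{Proofs for Section~\ref{sec:pc}: Parallel-correct policies}

We keep the notation from the proof of
Proposition~\ref{prop:reduction}. A set $W\subseteq\mathbb{Z}_q^k$
\emph{obeys} $M$ if, for every circuit $C$ and every $i\in C$, any two
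words of $W$ that agree on $C\setminus\{i\}$ also agree on $i$. A word
of such a set is determined by its entries on a basis, so
$|W|\le q^\rho$.

\begin{lemma}\label{lem:words}
Let $M$ be almost entropic and $\delta>0$. For all large $q$, the set
$\mathbb{Z}_q^k$ is a union of at most $q^{k-\rho+2\delta}$ sets that
obey $M$.
\end{lemma}

\begin{proof}
Let $\gamma>0$ be small, and take $Y_1,\dots,Y_k$ with
$|H(Y_S)-\rk(S)|\le\gamma$ for all $S$. Put
$t=\lfloor\log q/(1+2\gamma)\rfloor$. Take $t$ independent copies of
$(Y_1,\dots,Y_k)$ and view them as one random word of length $k$, whose
$i$th letter lists the copies of $Y_i$. Write $P$ for its distribution
and its marginals. Call a word $y$ \emph{typical} if
\[
  2^{-t(\rk(S)+2\gamma)}\le P(y_S)\le2^{-t(\rk(S)-2\gamma)}
  \qquad\text{for all }S\subseteq[k].
\]
By the law of large numbers, the typical words have total probability
at least $1/2$ for large $q$. So there are at least
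$2^{t(\rho-2\gamma)-1}$ of them. They use at most
$2^{t(1+2\gamma)}\le q$ letters in each position, and we regard them as
elements of $\mathbb{Z}_q^k$.

Let $C$ be a circuit and $i\in C$. As $\rk(C)=\rk(C\setminus\{i\})$,
each projection of a typical word to $C\setminus\{i\}$ extends to at
most $2^{4\gamma t}$ projections of typical words to $C$. Choose one of
these extensions uniformly at random, independently for all pairs
$(C,i)$ and all projections. The typical words that are consistent with
all choices obey $M$. If there are $\nu$ pairs $(C,i)$, each typical
word survives with probability at least $2^{-4\gamma t\nu}$. Hence some
set $W$ that obeys $M$ has
\[
  |W|\ge2^{t(\rho-2\gamma-4\gamma\nu)-1}\ge q^{\rho-\delta},
\]
provided that $\gamma$ is small enough and $q$ is large.

All translates of $W$ obey $M$. If we take
$\lfloor q^{k-\rho+2\delta}\rfloor$ independent random translates, a
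given word is missed with probability at most $\exp(-q^\delta/2)$. For
large $q$ this is less than $q^{-k}$, so some choice covers all words.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reduction} (continued)]
Since $\sigma(\qr_M)\ge\tau(\qr_M)=mL+2$, we have to show that
$\sigma(\qr_M)\le mL+2$ if and only if $M$ is almost entropic.

\IfDir
Fix $\delta>0$, let $q$ be large, and put $b=q^{d-1}=q^{k-\rho}$. Let
$\mathcal{W}$ be a family of at most $bq^{2\delta}$ sets as in
Lemma~\ref{lem:words}. Choose independent uniformly random functions
$\varphi:U\to[b]$ and $h_1,\dots,h_k:U\to\mathbb{Z}_q$. We apply
$\varphi$ to tuples entrywise, and write
$h(\tup v)=(h_1(v_1),\dots,h_k(v_k))$ for $\tup v\in U^k$. Call
$\tup v\in U^d$ a \emph{collision} if its entries are pairwise distinct
and some $h_i$ is constant on them.

The policy has two kinds of nodes. First, it has the nodes of the
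$(b,mL)$-block policy for $\varphi$. Second, it has a \emph{regular}
node for every choice of a set $W\in\mathcal{W}$, a number $j\in[b]$,
and pairwise distinct tuples $\beta_\Gamma\in[b]^L$, one for each
component $\Gamma$. Say that a tuple $\lambda\in U^L$ \emph{belongs to}
$\Gamma$ if $\varphi(\lambda)=\beta_\Gamma$. The regular node contains
exactly the following facts.
\begin{itemize}
\item[(a)] With a label that belongs to (K0): the $\rel{Mark}$-fact,
$\rel{Word}(\tup v)$ if $h(\tup v)\in W$, $\rel{Eq}_i(u,v)$ if
$h_i(u)=h_i(v)$, and $\rel{Same}(\tup v)$ if $\tup v$ is a collision.
\item[(b)] With a label that belongs to a component of kind (K1)--(K4):
all $\rel{Word}$-, $\rel{Eq}_i$- and $\rel{Same}$-facts.
\item[(c)] With a label that belongs to (K5): the $\rel{Mark}$-fact,
and $\rel{Same}(\tup v)$ if $\varphi(v_1)=j$.
\item[(d)] Without a label: $\rel{Lab}(v)$ if $\varphi(v)$ occurs in
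some $\beta_\Gamma$, $\rel{Tuple}(\tup v)$ if $h(\tup v)\in W$, and
$\rel{Out}(\tup v)$ if $\varphi(v_1)=j$ or $\tup v$ is a collision.
\end{itemize}

We check (F1). Let $V$ be a valuation. If $\varphi\circ V$ maps the
labels of two components to the same tuple, then it takes at most
$(m-1)L+L=mL$ values, and a block node contains $V(\pos)$. Otherwise,
let $\beta_\Gamma$ be the image of the label of $\Gamma$, let
$j=\varphi(V(y_1))$ for the variable $y_1$ of (K5), and let $W$ contain
$h(V(\tup x))$. The resulting regular node contains $V(\pos)$.

We check (F2). Block nodes satisfy it because each variable occurs in a
positive atom. Suppose that a regular node contains $V(\pos)$, and
consider a component $\Gamma$ of kind (K1)--(K5). It has a positive
labelled atom. So the image of its label falls under exactly one of
(a), (b) and (c).
\begin{itemize}
\item In case (b) there is no $\rel{Mark}$-fact. So $\Gamma$ is not
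(K5), and the node contains its negated facts.
\item In case (c) there are no $\rel{Word}$- or $\rel{Eq}_i$-facts. So
$\Gamma$ is (K5), and (d) provides the $\rel{Out}$-fact.
\item In case (a), the negated facts of (K1) and (K2) are present
because equality of $h_i$-values is an equivalence relation. That of
(K3) is present because $W$ obeys $M$. In (K4), the values
$V(y_1),\dots,V(y_d)$ are distinct, since otherwise $V(\pos)$ and
$V(\negs)$ would intersect. They have equal $h_i$-values, so all
negated facts are present. For (K5), the tuple is a collision and (d)
applies.
\end{itemize}
By Lemma~\ref{lem:full}, the policy is parallel-correct.

The policy is hashed, and each node contains each fact with probability
$O(1/b)$. For block nodes, labelled facts and $\rel{Lab}$-facts, this
holds because $\varphi$ must map the first value into a fixed set of at
most $mL$ elements. For a $\rel{Tuple}$-fact, the probability is
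$|W|/q^k\le1/b$. This is also true when values repeat, as the $h_i$ are
independent. For an $\rel{Out}$-fact, it is at most
$1/b+kq^{-(d-1)}=(k+1)/b$.

By Lemma~\ref{lem:hash}, we obtain relative load $O(1/b)$ with at most
$b^{mL}+b^{mL+2}q^{2\delta}$ nodes. For given $\eps$, a suitable $q$
with $b=\Theta(1/\eps)$ gives relative load $\eps$. As $q\le b$, this
shows $\sigma(\qr_M)\le mL+2+2\delta$, and $\delta$ was arbitrary.

\OnlyIfDir
Suppose that $\sigma(\qr_M)\le mL+2$. For small $\eps$, let
$p=\ppc_{\qr_M}(\eps)$, so that $p\le\eps^{-(mL+2)-o(1)}$ as
$\eps\to0$. Let $X$ be the set of variables of $\qr_M$. By
Lemma~\ref{lem:sparse}, there is a parallel-correct $\eta$-sparse
policy with $p$ nodes over $X\times[n]$, where $\eta=K\eps$ and
$n\ge d^2/\eta$. Let $U_i$ be the part of the variable $x_i$ of (K0).

\smallskip\noindent\emph{A node with many words.}
Call an assignment \emph{partite} if it maps every variable into its
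own part. Partite assignments are injective and hence are valuations.
By (F1) and (F2), some node $N$ contains $V(\pos\cup\negs)$ for at
least a $1/p$-fraction of the partite valuations $V$.

Consider the partite assignments to the variables other than
$x_1,\dots,x_k$. The $\rel{Lab}$-atoms and the $\rel{Out}$-atom have
disjoint sets of variables. So at most an $\eta^{mL+1}$-fraction of
these assignments map all of those atoms into $N$. We can therefore fix
one assignment such that the set $W\subseteq U_1\times\dots\times U_k$
of its completions $V$ with $V(\pos\cup\negs)\subseteq N$ satisfies
\begin{equation}\label{eq:dense}
  |W|/n^k\ge1/(p\,\eta^{mL+1}).
\end{equation}
Let $V_0$ be one such completion, and let $\lambda$ be its value on the
label of (K0). From now on, labelled facts carry the label $\lambda$.
The node $N$ contains $\rel{Mark}()$, the $\rel{Lab}$-facts for the
entries of $\lambda$, and $\rel{Word}(\tup v)$ for all $\tup v\in W$.

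\begin{claim}\label{claim:rules}
Let $\Gamma$ be a component of kind (K1)--(K5). Let $\mu$ map its label
to $\lambda$ and its other variables into $U_1\cup\dots\cup U_k$,
injectively if $\Gamma$ is of kind (K4). If $N$ contains the images of
the positive atoms of $\Gamma$, then it contains the images of the
negated atoms of $\Gamma$.
\end{claim}

To prove the claim, let $V$ agree with $\mu$ on $\Gamma$ and with $V_0$
elsewhere. Then $V(\pos)\subseteq N$. If $V$ is a valuation, (F2)
applies. Otherwise a positive and a negated atom have the same image.
Both must lie in $\Gamma$. Indeed, no relation name of (K0) is negated
anywhere, and the components other than (K0) and $\Gamma$ are mapped
injectively into their own parts. By the injectivity of $\mu$ for (K4),
$\Gamma$ is not of that kind. So $\Gamma$ has only one negated atom,
and its image lies in $V(\pos)\subseteq N$. This proves the claim.

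\smallskip\noindent\emph{Random variables.}
On the projection of $W$ to $U_i$, write $u\sim_iv$ if
$\rel{Eq}_i(u,v)\in N$. By Claim~\ref{claim:rules} for (K1) and (K2),
this relation is reflexive, and $u\sim_iv$ and $u\sim_iv'$ imply
$v\sim_iv'$. It is thus an equivalence relation. Choose $\tup v$
uniformly in $W$, and let $Y_i$ be the $\sim_i$-class of $v_i$. By the
claim for (K3), $Y_i$ is a function of $Y_{C\setminus\{i\}}$ for every
circuit $C$ and $i\in C$. Hence
\begin{equation}\label{eq:span}
  H(Y_S)=H(Y_A)\quad
  \text{if $A$ is a maximal independent subset of $S$.}
\end{equation}
By the claim for (K4) and (K5), $N$ contains $\rel{Out}(\tup u)$ for
every tuple $\tup u$ of $d$ distinct values from one $\sim_i$-class.
The $\rel{Out}$-facts on distinct values from $U_i$ form an orbit.
Moreover, $d$ independent uniform values from $U_i$ fail to be distinct
with probability at most $d^2/n\le\eta$. Therefore
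\begin{equation}\label{eq:classes}
  \sum_{T\text{ a class of }\sim_i}(|T|/n)^d\le2\eta.
\end{equation}

\smallskip\noindent\emph{Entropy estimates.}
Put $c_i=\Ex\log(n/|Y_i|)$ and $e_i=H(Y_i)$. Since
$\log|W|\le H(Y_{[k]})+\sum_i\Ex\log|Y_i|$, \eqref{eq:dense} gives
\[
  \sum_ic_i-H(Y_{[k]})\le\log(p\,\eta^{mL+1}).
\]
For any positive function $\psi$ on the classes, Jensen's inequality
gives $H(Y_i)+\Ex\log\psi(Y_i)\le\log\sum_T\psi(T)$. We apply this with
$\psi(T)=|T|/n$, and with $\psi(T)=(|T|/n)^d$ and~\eqref{eq:classes}:
\[
  c_i-e_i\ge0,\qquad dc_i-e_i\ge\log\frac1{2\eta}.
\]
Now divide $c_i$, $e_i$ and all entropies by $\log(1/\eps)/(d-1)$, and
mark the quotients by a bar. As $\eps\to0$, we obtain
\begin{gather}
  \sum_i\bar c_i-\bar H(Y_{[k]})\le d-1+o(1),\label{eq:cost}\\
  \bar c_i-\bar e_i\ge0,\qquad
  d\bar c_i-\bar e_i-(d-1)\ge-o(1).\label{eq:slack}
\end{gather}
By~\eqref{eq:span}, $\bar H(Y_{[k]})\le\sum_{i\in B}\bar e_i$ for every
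basis $B$. Averaging over all bases gives
$\bar H(Y_{[k]})\le\sum_i\pi_i\bar e_i$. Since
$\sum_i(1-\pi_i)=k-\rho=d-1$, \eqref{eq:cost} implies
\[
  \sum_i\big(\bar c_i-\pi_i\bar e_i-(1-\pi_i)\big)\le o(1).
\]
The $i$th summand equals
\[
  \frac{d\pi_i-1}{d-1}\,\big(\bar c_i-\bar e_i\big)
  +\frac{1-\pi_i}{d-1}\,\big(d\bar c_i-\bar e_i-(d-1)\big).
\]
Both coefficients are positive by~\eqref{eq:pi}. So both expressions
in~\eqref{eq:slack} tend to $0$ for every $i$. It follows that
$\bar c_i\to1$ and $\bar e_i\to1$. Then \eqref{eq:cost} gives
$\bar H(Y_{[k]})\ge\rho-o(1)$.

Finally, let $A$ be independent and let $B\supseteq A$ be a basis. By
subadditivity and~\eqref{eq:span},
\[
  |A|+o(1)\ge\bar H(Y_A)
  \ge\bar H(Y_B)-\sum_{i\in B\setminus A}\bar e_i\ge|A|-o(1).
\]
By~\eqref{eq:span} again, $\bar H(Y_S)\to\rk(S)$ for every
$S\subseteq[k]$. So $\rk$ is a limit of positive multiples of entropy
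functions, and $M$ is almost entropic.
\end{proof}

\end{document}
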